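# Approachability in Hindsight: Convex Targets and Expected Payoffs in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the closed convex sets that are approachable in the expected deterministic version of a repeated game with arbitrary action sets and bounded payoffs in an arbitrary Banach space. In this generality Blackwell's half-space condition is not sufficient. We prove that such a set is approachable if and only if, for every $\varepsilon>0$, the player can bring the *convex hull* of the stage payoffs within $\varepsilon$ of it in a bounded number of stages. Thus the right to weight the stages in hindsight creates no new approachable convex sets, although it can save an exponential amount of time. A second, geometric characterization comes with polynomial, dimension-free time bounds. In continuous time, where the player chooses the lengths of the stages, the first characterization holds with "finite" in place of "bounded". For separable spaces this is equivalent to Blackwell's condition holding on countably many of the player's actions.

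**Keywords:** approachability, strong approachability, repeated games, vector payoffs, Banach spaces, continuous time

## 1. Introduction

In a repeated game with vector payoffs, a player tries to steer the average payoff to a target set against every behavior of his opponent. For finite games, Blackwell [4] proved that a closed convex target can be approached exactly when every half-space that contains it can be enforced in the one-shot game. Hou [8] and Spinat [19] characterized the approachable closed sets that need not be convex.

Problems with infinitely many criteria lead to infinite-dimensional payoffs (Lehrer [10]), and for general norms the half-space condition is no longer sufficient. Rakhlin, Sridharan, and Tewari [16] identified a uniform law of large numbers for martingales as the property that makes Blackwell's theorem valid for *all* games with payoffs in a given set. This property is not necessary in an individual game. Similarly, Dann, Mansour, Mohri, Schneider, and Sivan [7] showed that the standard reduction of approachability to regret minimization [1] can turn an easy game into a harder one. We ask what replaces Blackwell's condition, game by game.

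Our starting point is the work of Shani and Solan [17] on strong approachability, in which the average payoff has to enter the target and remain there. They cover the feasible payoffs by successive *shades*, which are regions from which one mixed action drives the average payoff into the previously covered region. They observe that a transfinite covering is easy to obtain, and use a volume argument in $\mathbb R^d$ to get a finite one. We show that outside finite dimensions this distinction is decisive. In dual form, finite coverings characterize approachability in discrete time, and transfinite coverings characterize it in continuous time.

As in [17], we consider closed convex targets in the expected deterministic game. The action sets and the Banach space are arbitrary, and the payoffs are bounded. Our main result compares approachability with a task that looks much easier: Player 1 plays a few stages against pure actions, and only afterwards assigns weights to these stages so that the weighted average is close to the target. Normalizing the payoffs as in Section 2.1, we prove the following.

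- If Player 1 can get within $\varepsilon$ of the target in this way in $m$ stages, then he can keep the ordinary average within $2\varepsilon$ of it from stage $(10m/\varepsilon)^{6m}$ on. An exponential dependence on $m$ is unavoidable.
- Approachability is also equivalent to the existence, for every $\varepsilon$, of a finite layering of the half-spaces that contain the target. With $L$ layers, $48L^2/\varepsilon^2$ stages suffice for accuracy $2\varepsilon$.
- In continuous time, the target is approachable if and only if, for every $\varepsilon$, Player 1 can complete the hindsight task in finitely many stages, with no bound on their number.

The bounds do not involve the dimension, the norm, or the numbers of actions, so they are informative for finite games as well.

Choosing weights after the fact is the mechanism of the algorithm of Papadimitriou and Roughgarden [13] for correlated equilibria. The number $m$ plays the role of Littlestone's mistake bound [11]. The first result is therefore an analog of the theorem of Ben-David, Pál, and Shalev-Shwartz [3], that a finite mistake bound yields vanishing regret in classification. Their reduction has polynomial cost, which Example 11 shows to be impossible here. The distinction between bounded and finite numbers of mistakes, and its treatment by ordinals, appears in Bousquet et al. [5].

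Section 2 contains the model, the main results, and three examples. Section 3 contains the proofs. Section 4 discusses the scope of the results and some open questions.

## 2. The Model and Main Results

### 2.1 Approachability in Discrete and Continuous Time

Let $X$ be a real Banach space, let $\mathcal I$ and $\mathcal J$ be nonempty action sets, and let $u:\mathcal I\times\mathcal J\to X$ be bounded. We write $\Delta(\mathcal I)$ and $\Delta(\mathcal J)$ for the finitely supported mixed actions, and extend $u$ bilinearly. Put $R_1(p):=\{u(p,q)\mid q\in\Delta(\mathcal J)\}$.

Throughout the paper $A\subseteq X$ is nonempty, closed, and convex. After a translation and a change of scale we assume that
$$0\in A,\qquad \|u(i,j)\|\le 1\quad\text{for all } i,j .$$
All numerical bounds refer to this normalization.

In *discrete time*, at stage $n$ the players choose $p^n\in\Delta(\mathcal I)$ and $q^n\in\Delta(\mathcal J)$. These mixed actions are observed, and the payoff is $u(p^n,q^n)$. A strategy of Player 1 specifies $p^n$ as a function of $q^1,\dots,q^{n-1}$. It *guarantees* a property if the property holds for every sequence $(q^n)$.

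In *continuous time*, the strategy also specifies a duration $s_n>0$ as a function of $q^1,\dots,q^{n-1}$. We require that $\sum_n s_n=\infty$ for every sequence $(q^n)$, so that each bounded time interval contains finitely many stages. During stage $n$ the payoff accrues at rate $u(p^n,q^n)$.

The average payoff over $[0,t]$ is denoted by $\bar g(t)$. In discrete time $s_n=1$ and $t$ is an integer.

**Definition 1** *A set $D\subseteq X$ is* strongly approachable *if there are a time $T$ and a strategy of Player 1 that guarantees $\bar g(t)\in D$ for all $t\ge T$. The set $A$ is* approachable *if some strategy of Player 1 makes $d(\bar g(t),A)$ tend to $0$, uniformly over the sequences $(q^n)$.*

*The* entrance time *$N(\varepsilon)$ is the least integer $N\geq 1$ such that, in discrete time, Player 1 can guarantee $d(\bar g(n),A)\le\varepsilon$ for all $n\ge N$.*

Here and below, the minimum of the empty set is $\infty$. Thus $N(\varepsilon)<\infty$ means that the closed $\varepsilon$-neighborhood of $A$ is strongly approachable in discrete time.

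**Remark 2** *In continuous time one may allow Player 2 to change her action finitely many times within a stage. Player 1 then takes her time average as $q^n$. The average payoffs at the ends of the stages are unchanged, and the results below hold with the same proofs.*

### 2.2 Hindsight and Layers of Half-Spaces

**Definition 3** *Let $\varepsilon>0$. In round $n$ of the* hindsight game *$H_\varepsilon$, Player 1 announces $p^n\in\Delta(\mathcal I)$, and Player 2 replies with a pure action $j^n\in\mathcal J$. Player 1 wins as soon as*
$$d\big(\mathrm{Conv}\{u(p^1,j^1),\dots,u(p^n,j^n)\},\,A\big)<\varepsilon .$$
*We denote by $m(\varepsilon)$ the least $n$ such that Player 1 can force a win within $n$ rounds.*

In this game bad rounds cost Player 1 nothing, because he may give them weight zero.

We represent the half-spaces that contain $A$ by the following set of affine functions on $X$:
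$$\Lambda:=\{h=\lambda-b \mid \lambda\in X^*,\ \|\lambda\|\le1,\ 0\le b\le 1,\ h\le 0\text{ on }A\}.$$
It carries the topology of pointwise convergence. The set $\Lambda$ is convex, and it is compact by the Banach–Alaoglu Theorem. For $\|x\|\le1$ we have
$$-2\le h(x)\le 1\quad(h\in\Lambda),\qquad d(x,A)=\max_{h\in\Lambda}h(x).\tag{1}$$
Indeed, $h(x)\le h(x)-h(a)\le\|x-a\|$ for $a\in A$. If $x\notin A$, separation gives a unit functional $\lambda$ with $\sup_A\lambda\le\lambda(x)-d(x,A)$, and then $b=\sup_A\lambda$ lies in $[0,1]$. If $x\in A$, take $h=0$.

For $p\in\Delta(\mathcal I)$ define
$$\varphi_p(h):=\sup_{j\in\mathcal J}h(u(p,j)).$$
This function is convex and lower semicontinuous on $\Lambda$. *Blackwell's condition* is
$$\inf_{p}\sup_{j}\lambda(u(p,j))\le\sup_{a\in A}\lambda(a),\qquad\forall\lambda\in X^* .$$
Equivalently, $\inf_p\varphi_p(h)\le0$ for every $h\in\Lambda$.

**Definition 4** *A mixed action $p$ is* $\varepsilon$-safe *for $E\subseteq\Lambda$ if $\varphi_p\le\varepsilon$ on $E$. An* $\varepsilon$-layering *of length $n$ is a chain of compact convex sets*
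$$\Lambda=K_0\supseteq K_1\supseteq\dots\supseteq K_n=\emptyset$$
*such that, for each $k<n$, every compact convex subset of $K_k\setminus K_{k+1}$ has an $\varepsilon$-safe action. We denote by $L(\varepsilon)$ the least length of an $\varepsilon$-layering.*

This definition refers only to the one-shot game.

### 2.3 Main Results

**Theorem 5** *In discrete time, the closed convex set $A$ is approachable if and only if $m(\varepsilon)<\infty$ for every $\varepsilon>0$. Moreover, for $0<\varepsilon\le1$,*
$$m(2\varepsilon)\le N(\varepsilon)\qquad\text{and}\qquad N(2\varepsilon)\le\left(\frac{10\,m(\varepsilon)}{\varepsilon}\right)^{6m(\varepsilon)} .$$

Together with backward induction and Lemma 13, the theorem gives an alternative. Either $A$ is approachable, or there is $\varepsilon>0$ with the following property. For every $n$, Player 2 can reply with pure actions so that *all* of the first $n$ stage payoffs lie in one half-space at distance at least $\varepsilon$ from $A$. The half-space may depend on the play.

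The next characterization loses only a polynomial amount.

**Theorem 6** *In discrete time, the closed convex set $A$ is approachable if and only if $L(\varepsilon)<\infty$ for every $\varepsilon>0$. Moreover, for $0<\varepsilon\le1$,*
$$L(2\varepsilon)\le N(\varepsilon)\qquad\text{and}\qquad N(2\varepsilon)\le \frac{48\,L(\varepsilon)^2}{\varepsilon^2}.$$
*In addition, for every $\varepsilon>0$ we have $L(\varepsilon)\le n$ whenever Player 1 can guarantee, in continuous time, that $d(\bar g,A)<\varepsilon$ at the end of at least one of the first $n$ stages.*

In continuous time no bound on the number of rounds is needed.

**Theorem 7** *For the closed convex set $A$, the following statements are equivalent.*

**(a)** *$A$ is approachable in continuous time.*

**(b)** *For every $\eta>0$, Player 1 can guarantee in continuous time that $d(\bar g(t),A)\le\eta/t$ for all $t>0$.*

**(c)** *For every $\varepsilon>0$, Player 1 has a strategy that wins every play of $H_\varepsilon$ after finitely many rounds.*

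**(d)** *For every $\varepsilon>0$, every nonempty closed set $K\subseteq\Lambda$ has a nonempty relatively open subset with an $\varepsilon$-safe action.*

*They are implied by the next statement, and are equivalent to it when $X$ is separable.*

**(e)** *Blackwell's condition holds when Player 1 is restricted to some countable subset of $\mathcal I$.*

*If (a) fails, then for some $\varepsilon>0$ Player 2 can reply with pure actions so that the entire infinite sequence of stage payoffs lies in a half-space at distance at least $\varepsilon$ from $A$. This half-space may depend on the play.*

Strategies in the hindsight game can be run one after another without interfering. This yields a gluing principle for the repeated game.

**Corollary 8** *Suppose that for every $\varepsilon>0$ there are finitely many strongly approachable sets such that each $h\in\Lambda$ is at most $\varepsilon$ on one of them. Then $A$ is approachable. This holds in both time models, and in continuous time "finitely many" may be replaced by "countably many".*

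In a finite game the functions $\varphi_p$ are continuous. Under Blackwell's condition, finitely many of the open sets $\{\varphi_p<\varepsilon\}$ then cover $\Lambda$. The corollary, applied to the corresponding sets $R_1(p)$, recovers Blackwell's theorem for expected payoffs.

### 2.4 Examples

The first two examples show that Blackwell's condition, approachability in continuous time, and approachability in discrete time are three different properties.

**Example 9** Let $X=\ell^1$ and $A=\{0\}$. An action of Player 1 is an infinite set $i\subseteq\mathbb N$. An action of Player 2 selects two distinct elements $k,l$ from each such set, and the payoff is $(e_k-e_l)/2$.

Every bounded sequence is almost constant on some infinite set, so Blackwell's condition holds. However, Player 2 can always select unused coordinates, different for the different sets in the support of $p^n$. The stage payoffs are then disjointly supported unit vectors, and their convex hull is at distance $1$ from $A$. Hence $A$ is not approachable in either time model.

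**Example 10** Let $\mathcal I=\mathbb N\cup\{\infty\}$ be a set of experts, viewed as the one-point compactification of $\mathbb N$. Player 2 chooses a finite set $j\subseteq\mathbb N$ of experts who receive a unit reward. The payoff is the regret vector
$$u(i,j)=\mathbf 1_j(\cdot)-\mathbf 1_j(i)\in X:=C(\mathcal I),$$
and $A$ is the cone of nonpositive functions.

A functional that is bounded above on $A$ is a nonnegative measure. For a probability measure $\lambda$ we have $\lambda(u(p,j))=\lambda(j)-p(j)$, which is uniformly small when $p$ is close to $\lambda$. Thus (e) holds. By Theorem 7, in continuous time Player 1 can keep his cumulative regret below any prescribed $\eta>0$ forever.

In discrete time $A$ is not approachable. Player 2 starts with $2^n$ experts. In each round she halves the current set, and rewards and retains a half whose $p$-weight is at most $1/2$. The regret to the last survivor is at least $1/2$ in each of the $n$ rounds. Since $n$ is arbitrary, $m(1/2)=\infty$.

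The third example shows that, for fixed small $\varepsilon$, the upper bound in Theorem 5 is optimal up to a logarithmic factor in the exponent.

**Example 11** *For every $r\ge1$ there is a finite game with $A=\{0\}$ in which $m(\varepsilon)\le2r+1$ for all $\varepsilon>0$, while $N(\varepsilon)\ge2^r$ for all $\varepsilon<1/3$.*

Let $d=2^r-1$. Let $X=\mathbb R^{d+1}$, with the $\ell^1$ norm and basis $e_0,\dots,e_d$. Put
$$y_{k,\sigma}:=\tfrac13(2\sigma e_k-e_0),\qquad 1\le k\le d,\quad \sigma=\pm1 .$$
Each action of Player 1 comes with a menu of payoffs.

- For $1\le k\le d$, the action $T_{k,\sigma}$ has the menu $\{y_{k,\sigma},-y_{k,\sigma}\}$.
- For $0\le k\le d$, the action $C_{k,\sigma}$ has the menu $\{-y_{k,\sigma},\,y_{k+1,1},\,y_{k+1,-1}\}$, where vectors with first index $0$ or $d+1$ are omitted.

A pure action of Player 2 selects one payoff from each menu.

In the hindsight game, Player 1 examines an index $k$ by playing $T_{k,1}$ and $T_{k,-1}$. He calls $k$ *high* if he receives $y_{k,\sigma}$ for some $\sigma$, and *low* otherwise. By convention $0$ is high and $d+1$ is low. Bisection finds, after $r$ examinations, a high index $k$ such that $k+1$ is low. He then plays $C_{k,\sigma}$, where $\sigma$ is a sign that made $k$ high (any sign if $k=0$). Every vector in its menu is the negative of an earlier payoff. Hence $0$ is in the convex hull after $2r+1$ rounds.

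For the lower bound we use gradual revelation of information, as in [2]. Fix a discrete-time strategy of Player 1. Let $\xi_1,\dots,\xi_d$ be independent uniform signs, and let $\lambda^t=(1,\xi_1,\dots,\xi_t,0,\dots,0)\in X^*$. At stage $t\le d$, Player 2 selects from each menu a vector that maximizes $\lambda^t$, with a fixed rule for ties. The maximum satisfies the following bounds.

- For $T_{k,\sigma}$ it is at least $1/3$, since $\lambda^t(y_{k,\sigma})\in\{1/3,-1/3,-1\}$.
- For $C_{k,\sigma}$ with $k\ne t$ it is at least $1/3$. Use $y_{k+1,\xi_{k+1}}$ if $k<t$, and $-y_{k,\sigma}$ if $k>t$.
- For $C_{t,\sigma}$ it is at least $(1-2\sigma\xi_t)/3$, whose mean is $1/3$.

The action $p^t$ depends only on $\xi_1,\dots,\xi_{t-1}$, and the stage payoff $x_t$ only on $\xi_1,\dots,\xi_t$. Therefore $\mathbb E\lambda^d(x_t)=\mathbb E\lambda^t(x_t)\ge1/3$. It follows that $\|\bar g(d)\|\ge1/3$ for some choice of the signs, so that $N(\varepsilon)>d$ for $\varepsilon<1/3$.

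## 3. Proofs

The proofs rest on the following idea. By Eq. (1), Player 1 has to keep all functions $h\in\Lambda$ small at the average payoff. At any moment he needs to attend only to those $h$ whose accumulated value, less a bounded penalty, is nearly maximal. We choose the penalty so that given convex functions cannot cross given intervals on this set of $h$'s.

For Theorem 6 the convex functions are the distances to the layers. For Theorems 5 and 7 the convex function is $\varphi_p$, where $p$ is the first move of a hindsight strategy. If $\varphi_p$ is small on the relevant $h$'s, Player 1 plays $p$. If it is large, he does not play $p$ at all. He imagines a mixed reply to $p$, and mixes the strategies that belong to the positions following that reply.

### 3.1 Positions

We use the following form of the Minmax Theorem.

**Lemma 12** *Let $C\subseteq\Lambda$ be nonempty, compact, and convex, and let $\mathcal F$ be a convex family of continuous affine functions on $C$. If at every point of $C$ some member of $\mathcal F$ is positive, then some member of $\mathcal F$ is positive on all of $C$.*

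**Proof.** By compactness, there are $f_1,\dots,f_k\in\mathcal F$ whose sets of positivity cover $C$. The image of $C$ under $(f_1,\dots,f_k)$ is compact, convex, and disjoint from the nonpositive orthant. Strict separation in $\mathbb R^k$ gives a convex combination of the $f_i$ that is positive on $C$. ■

The *position* in $H_\varepsilon$ after the payoffs $x_1,\dots,x_n$ is the compact convex set
$$V:=\{h\in\Lambda\mid h(x_k)\ge\varepsilon\text{ for all }k\le n\}.$$
The initial position is $\Lambda$.

**Lemma 13** *Player 1 has won $H_\varepsilon$ if and only if the position is empty. If $h$ belongs to the position after at least one round, then all the payoffs so far lie in the half-space $\{h\ge\varepsilon\}$, whose distance from $A$ is at least $\varepsilon$.*

**Proof.** The second assertion holds because $h$ is $1$-Lipschitz and nonpositive on $A$. It shows that Player 1 has not won when $V\ne\emptyset$. If $V=\emptyset$, apply Lemma 12 on $\Lambda$ to the functions $h\mapsto\varepsilon-h(x)$, for $x\in\mathrm{Conv}\{x_1,\dots,x_n\}$. By Eq. (1), the resulting point $x$ satisfies $d(x,A)<\varepsilon$. ■

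**Definition 14** *Let $E\subseteq\Lambda$ and $c\ge0$. A strategy* holds $E$ to $c$ in time $\tau$ *if it guarantees that some stage ends at time $\tau$, and that $h(\bar g(\tau))\le c$ for all $h\in E$.*

The empty set can be held to any $c$. In continuous time the value of $\tau$ is immaterial, since all durations can be rescaled.

### 3.2 An Auxiliary Result

The next result is valid in both time models. Its strategy follows a regularized leader among the half-spaces, as in [1, 18]. Here, however, the penalty need not be strongly convex, and Player 1 responds to the whole set of near-leaders.

**Proposition 15** *Let $K\subseteq\Lambda$ be nonempty, compact, and convex. Let $f_1,\dots,f_r:K\to(-\infty,3]$ be convex and lower semicontinuous, let $a_1,\dots,a_r\ge0$, and let $\omega>0$. Call $U\subseteq K$* homogeneous *if, for each $i$,*
$$f_i>a_i\ \text{ on } U\qquad\text{or}\qquad f_i\le a_i+\omega\ \text{ on }U .$$
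*Suppose that Player 1 can hold every nonempty compact convex homogeneous set to $c\geq 0$ in time $\tau$. Then he has one strategy that, for every integer $B\ge1$, holds $K$ to $c+\frac{12r}{\omega B}$ in time $B\tau$.*

**Proof.** Define the penalty
$$\psi(h):=\sum_{i=1}^r\frac4\omega\Big(f_i(h)-a_i-\frac\omega2\Big)^+ .$$
It is convex and lower semicontinuous, and $0\le\psi\le12r/\omega$.

Player 1 plays in blocks of length $\tau$. Let $y_k$ be the average payoff in block $k$. After $B\ge0$ blocks, put
$$W_B(h):=\sum_{k=1}^Bh(y_k)-\psi(h),\qquad w_B:=\max_KW_B,\qquad U_B:=\{h\in K\mid W_B(h)\ge w_B-1\}.$$
The function $W_B$ is concave and upper semicontinuous. Hence the maximum is attained, and $U_B$ is nonempty, compact, and convex.

We claim that $U_B$ is homogeneous. Otherwise there are $i$ and $h,h'\in U_B$ such that $f_i(h)\le a_i$ and $f_i(h')=a_i+\kappa$, with $\kappa>\omega$. Let $\theta=\omega/(2\kappa)$ and $h''=(1-\theta)h+\theta h'$. By convexity $f_i(h'')\le a_i+\omega/2$, so the $i$th summand of $\psi$ vanishes at both $h$ and $h''$. Its value at $h'$, multiplied by $\theta$, is
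$$\frac{\omega}{2\kappa}\cdot\frac4\omega\Big(\kappa-\frac\omega2\Big)=2-\frac\omega\kappa>1 .$$
The other summands of $\psi$ are convex, and therefore
$$W_B(h'')>(1-\theta)W_B(h)+\theta W_B(h')+1\ge w_B .$$
This contradicts the definition of $w_B$, and the claim follows.

In block $B+1$, Player 1 starts afresh a strategy that holds $U_B$ to $c$. For $h\in U_B$ we get $W_{B+1}(h)\le w_B+c$. For $h\in K\setminus U_B$, Eq. (1) gives $W_{B+1}(h)\le W_B(h)+1<w_B$. Thus $w_{B+1}\le w_B+c$. Since $w_0\le0$,
$$\sum_{k=1}^Bh(y_k)\le w_B+\psi(h)\le Bc+\frac{12r}{\omega},\qquad\forall h\in K .$$
Dividing by $B$ proves the result. ■

### 3.3 Removing One Round of Hindsight

The following step is also valid in both time models.

**Proposition 16** *Let $\varepsilon,\delta\in(0,1]$ and $c\ge3\varepsilon/2$. Let $K\subseteq\Lambda$ be compact and convex, and let $p\in\Delta(\mathcal I)$. Suppose that for every $j\in\mathcal J$, Player 1 can hold*
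$$K^j:=\{h\in K\mid h(u(p,j))\ge\varepsilon\}$$
*to $c$ in time $\tau$. Then he can hold $K$ to $c+\delta$ in time $B\tau$, for every integer $B\ge1944/(\varepsilon^2\delta^3)$.*

**Proof.** We may assume that $K\ne\emptyset$. Let $r=\lceil8/(\varepsilon\delta)\rceil\le9/(\varepsilon\delta)$ and $\omega=1/r$. We will apply Proposition 15 with $f_i=\varphi_p$ and $a_i=(i-1)\omega$, for $1\le i\le r$.

Let $U\subseteq K$ be nonempty, compact, convex, and homogeneous. We show that it can be held to $c+4\omega/\varepsilon$ in time $\tau$. Put $a:=\sup_U\varphi_p\le1$. If $a\le c$, Player 1 plays $p$ throughout. Assume then that $a>c$.

*Step 1: An imagined reply.* Since $\omega<a\le1$, there is $i\in\{1,\dots,r-1\}$ with $i\omega<a\le(i+1)\omega$. The inequality $\varphi_p\le a_i+\omega$ fails somewhere on $U$. By homogeneity,
$$\varphi_p>(i-1)\omega\ge a-2\omega\quad\text{on }U .$$
Lemma 12 now provides $q\in\Delta(\mathcal J)$ such that $h(u(p,q))>a-2\omega$ for every $h\in U$. Equivalently,
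$$\sum_jq_j\big(a-h(u(p,j))\big)<2\omega,\qquad\forall h\in U .$$
Each term in parentheses is nonnegative. If $h\notin K^j$, the term exceeds $a-\varepsilon>\varepsilon/2$. Consequently,
$$\sum_{j:\ h\notin K^j}q_j\le\frac{4\omega}{\varepsilon},\qquad\forall h\in U.\tag{2}$$

*Step 2: Combining the continuations.* For each of the finitely many $j$ in the support of $q$, let $\sigma_j$ be a strategy that holds $K^j$ to $c$ in time $\tau$.

In discrete time, Player 1 feeds the actual actions of Player 2 to all the strategies $\sigma_j$. At each stage he plays the $q$-weighted average of their recommendations. In continuous time, he runs them one after another, with $\sigma_j$ rescaled to length $q_j\tau$.

In both cases the average payoff at time $\tau$ is $\sum_jq_jy_j$, where $y_j$ is the average payoff of a play of $\sigma_j$. In discrete time this follows from the linearity of $u$ in Player 1's action. We have $h(y_j)\le c$ when $h\in K^j$, and $h(y_j)\le1$ always. By Eq. (2), the set $U$ is held to $c+4\omega/\varepsilon$.

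*Step 3: Conclusion.* By Proposition 15, the set $K$ can be held in time $B\tau$ to
$$c+\frac{4\omega}\varepsilon+\frac{12r^2}{B}\le c+\frac\delta2+\frac\delta2 .\qquad■$$

### 3.4 Proof of Theorem 5

Suppose that $N=N(\varepsilon)$ is finite, and let Player 1 follow the corresponding strategy in the hindsight game. After $N$ rounds the ordinary average is a point of the convex hull within $\varepsilon$ of $A$. Hence $m(2\varepsilon)\le N(\varepsilon)$.

Now suppose that $m=m(\varepsilon)$ is finite. We iterate Proposition 16. This produces nested blocks of geometrically growing lengths, an arrangement also used for swap regret in [6, 14]. Put
$$\delta:=\frac{\varepsilon}{4m},\qquad B:=\left\lceil\frac{1944}{\varepsilon^2\delta^3}\right\rceil\le\frac{124417\,m^3}{\varepsilon^5}.$$

We claim that if Player 1 can win $H_\varepsilon$ from a position $K$ within $k$ further rounds, then he can hold $K$ to $3\varepsilon/2+k\delta$ in time $B^k$. This is clear when $K$ is empty, which by Lemma 13 covers the case $k=0$. Otherwise let $p$ be his next move. From each of the resulting positions $K^j$ he wins within $k-1$ rounds. The induction hypothesis and Proposition 16 prove the claim.

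Thus $\Lambda$ can be held to $7\varepsilon/4$ in time $\tau=B^m$. Let Player 1 repeat this strategy forever. By Eq. (1), an unfinished block adds at most $\tau$ to $n\,h(\bar g(n))$, so
$$d(\bar g(n),A)\le\frac{7\varepsilon}4+\frac\tau n .$$
It follows that
$$N(2\varepsilon)\le\left\lceil\frac{4\tau}\varepsilon\right\rceil\le\left(\frac{5B}{\varepsilon}\right)^m\le\left(\frac{10m}{\varepsilon}\right)^{6m}.$$

It remains to check that $A$ is approachable if and only if $N(\varepsilon)<\infty$ for every $\varepsilon>0$. Necessity is immediate. For sufficiency, let $\tau_k=N(1/k)$. Player 1 plays in phases. Phase $k$ consists of blocks of length $\tau_k$, each with average payoff within $1/k$ of $A$. Their number is fixed in advance so that the phase lasts at least $k\tau_{k+1}$ stages.

At a stage $n$ of phase $k+1$, the unfinished block contributes at most $\tau_{k+1}/n\le1/k$ to $d(\bar g(n),A)$. The completed blocks contribute at most $\frac1n\sum_{t\le n}1/k(t)$, where $k(t)$ is the phase of stage $t$. Both bounds tend to $0$ and do not depend on Player 2's actions. ■

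### 3.5 The Shades: Proof of Theorem 6

**From a layering to a strategy.** Let $(K_k)$ be an $\varepsilon$-layering of minimal length $n=L(\varepsilon)$, so that $K_{n-1}\ne\emptyset$. Define
$$\rho(h,h'):=\sup_{\|x\|\le1}|h(x)-h'(x)|\le3,\qquad f_k(h):=\min_{h'\in K_k}\rho(h,h')\quad(0\le k<n).$$
The function $\rho$ is jointly convex and lower semicontinuous on the compact set $\Lambda\times\Lambda$. Hence the minimum is attained, and $f_k$ is convex and lower semicontinuous. Building a convex function from the distances to a chain of convex sets is an idea of Lancien [9] from renorming theory; see also Raja [15].

We apply Proposition 15 with $K=\Lambda$, $\tau=1$, $\omega=\varepsilon/(2n)$, the functions $f_1,\dots,f_{n-1}$, and $a_k=(k-1)\omega$. Let $U$ be nonempty, compact, convex, and homogeneous. Since $f_0=0$, there is a largest $k\in\{0,\dots,n-1\}$ such that $f_k\le k\omega$ on $U$. The set
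$$C:=\{h'\in K_k\mid\rho(h,h')\le k\omega\text{ for some }h\in U\}$$
is a projection of a compact convex set, so it is compact and convex.

The set $C$ is disjoint from $K_{k+1}$. This is trivial for $k=n-1$. For smaller $k$, maximality and homogeneity give $f_{k+1}>k\omega$ on $U$, which implies it.

Hence $C$ has an $\varepsilon$-safe action $p$. Every $h\in U$ is within $\rho$-distance $k\omega\le\varepsilon/2$ of a point of $C$, so $p$ holds $U$ to $3\varepsilon/2$ in one stage. By Proposition 15, a single strategy guarantees
$$d(\bar g(B),A)\le\frac{3\varepsilon}2+\frac{24n(n-1)}{\varepsilon B},\qquad\forall B\ge1 .$$
The right-hand side is at most $2\varepsilon$ once $B\ge48n(n-1)/\varepsilon^2$. Therefore $N(2\varepsilon)\le48n^2/\varepsilon^2$.

**From a single visit to a layering.** Suppose that a continuous-time strategy $\sigma$ guarantees $d(\bar g,A)<\varepsilon$ at the end of one of the first $n$ stages.

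We represent an average payoff $x$ at time $t$ by the function $h\mapsto t(h(x)-\varepsilon)$ on $\Lambda$. By Eq. (1), this function is negative everywhere exactly when $d(x,A)<\varepsilon$. A stage of length $s$ with actions $(p,j)$ adds $s\,z_{p,j}$ to it, where $z_{p,j}(h):=h(u(p,j))-\varepsilon$.

Define sets of continuous affine functions on $\Lambda$ by
$$Z_0:=\{z\mid z<0\text{ on }\Lambda\},$$
$$Z_{k+1}:=\{z\mid\text{there are }p\in\Delta(\mathcal I),\ s\ge0\text{ with }z+s\,z_{p,j}\in Z_k\text{ for all }j\}.$$
This is a variant of the shade construction of [17], in which the shades cast by all mixed actions are added at once.

Taking $s=0$ shows that $Z_k\subseteq Z_{k+1}$. By induction, each $Z_k$ is closed under addition, multiplication by positive scalars, and passage to a smaller continuous affine function. For addition, if $(p,s)$ works for $z$ and $(p',s')$ works for $z'$, use the length $s+s'$ and the action $(sp+s'p')/(s+s')$. If $s+s'=0$, any action will do.

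Put $K_n:=\emptyset$, and for $k<n$ put
$$K_k:=\{h\in\Lambda\mid z(h)\le0\text{ for all }z\in Z_k\}.$$
These sets are compact, convex, and decreasing, and $K_0=\Lambda$. For $k<n$ and every continuous affine $z$,
$$z<0\text{ on }K_k\quad\Longrightarrow\quad z\in Z_k.\tag{3}$$
To see this, consider the convex family $\{z'-\alpha z\mid z'\in Z_k,\ \alpha>0\}$. At a point of $K_k$, we get a positive member by taking $z'=-1$ and $\alpha$ large. At a point outside $K_k$, we take $z'$ positive there and $\alpha$ small. By Lemma 12, some member is positive on $\Lambda$. Then $z<z'/\alpha$, so $z\in Z_k$.

Let $k\le n-2$, and let $C\subseteq K_k\setminus K_{k+1}$ be nonempty, compact, and convex. By the Hahn–Banach Theorem, some continuous affine $z$ is positive on $C$ and negative on $K_{k+1}$. By Eq. (3), $z\in Z_{k+1}$. So there are $p$ and $s\geq 0$ such that $z+s\,z_{p,j}\le0$ on $K_k$ for every $j$. Since $z>0$ on $C$, this forces $z_{p,j}<0$ on $C$. That is, $p$ is $\varepsilon$-safe for $C$.

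Finally, consider the last layer $K_{n-1}$. Let Player 1 follow $\sigma$ against pure actions, and give length $0$ to all stages after the visit. After $n$ stages the accumulated function lies in $Z_0$. By backward induction, after $t$ stages it lies in $Z_{n-t}$. For $t=1$ this says that $s_1z_{p^1,j}\in Z_{n-1}$ for every $j$. As $s_1>0$, the action $p^1$ is $\varepsilon$-safe for $K_{n-1}$.

We have shown that $L(\varepsilon)\le n$. Applying this with $2\varepsilon$ in place of $\varepsilon$, and with stages of unit length, gives $L(2\varepsilon)\le N(\varepsilon)$. The characterization follows from the two inequalities and the last part of Section 3.4. ■

### 3.6 Proof of Theorem 7 and Corollary 8

**(b) ⇒ (a) ⇒ (c).** The first implication is clear. For the second, Player 1 follows his approaching strategy in the hindsight game. After finitely many stages the average payoff is at distance less than $\varepsilon$ from $A$, and it is a convex combination of the stage payoffs.

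**(c) ⇒ (b).** Fix $\varepsilon\in(0,1]$. Call a compact convex set $K\subseteq\Lambda$ *good* if Player 1 can hold it to $c$ in unit time for every $c>3\varepsilon/2$. The empty set is good.

If there is $p$ such that all the sets $K^j$ of Proposition 16 are good, then $K$ is good. Indeed, we may take $c$ arbitrarily close to $3\varepsilon/2$ and $\delta$ arbitrarily small, and then rescale time.

Thus, in a position that is not good, every move of Player 1 has a pure reply that leads to a position that is not good. If $\Lambda$ is not good, Player 2 can therefore keep the position in $H_\varepsilon$ nonempty forever. Under (c) this is impossible. Since $\varepsilon$ is arbitrary, $\Lambda$ can be held to any positive number, in any positive time.

Let Player 1 play blocks of length $\eta/2$, and hold $\Lambda$ to $2^{-k}$ in block $k$. Each block has finitely many stages, so this is an admissible strategy. Including the unfinished block, we obtain for all $h\in\Lambda$ and $t>0$ that
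$$t\,h(\bar g(t))\le\frac\eta2\sum_{k\ge1}2^{-k}+\frac\eta2=\eta .$$
This proves (b).

The argument also proves the last assertion of the theorem. If (a) fails, then $\Lambda$ is not good for some $\varepsilon$, and Player 2 can keep all positions nonempty. The positions are nested compact sets, so they have a common element $h$. All the stage payoffs lie in $\{h\ge\varepsilon\}$.

**(c) ⇒ (d).** Suppose that (d) fails for $\varepsilon$ and $K$. In $H_\varepsilon$, Player 2 maintains a nonempty relatively open set $O\subseteq K$ that is contained in the position. She starts with $O=K$. The announced action $p$ is not $\varepsilon$-safe for $O$, so there is $j$ for which $\{h\in O\mid h(u(p,j))>\varepsilon\}$ is nonempty. She replies $j$ and takes this set as the new $O$. The position never becomes empty, so (c) fails.

**(d) ⇒ (c).** Fix $\varepsilon>0$. Define closed sets by transfinite induction, starting from $K_0=\Lambda$ and taking intersections at limit ordinals. While $K_\alpha\ne\emptyset$, choose a nonempty relatively open set $O_\alpha\subseteq K_\alpha$ with an $(\varepsilon/2)$-safe action $p_\alpha$, and put $K_{\alpha+1}=K_\alpha\setminus O_\alpha$. The sets decrease strictly, so the process reaches $\emptyset$, and the sets $O_\alpha$ cover $\Lambda$.

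Let $V\ne\emptyset$ be a position in $H_\varepsilon$, and let $\beta$ be the least ordinal with $V\cap K_\beta=\emptyset$. It is not $0$, and by compactness it is not a limit ordinal. So $\beta=\alpha+1$ and $V\cap K_\alpha\subseteq O_\alpha$. Player 1 announces $p_\alpha$. Whatever the reply, the next position misses $O_\alpha$, and hence misses $K_\alpha$. Thus $\beta$ decreases in every round, and Player 1 wins after finitely many rounds.

**(d) ⇒ (e) when $X$ is separable.** In this case $\Lambda$ is compact and metrizable, so it has a countable base. For each $\alpha$ in the construction above, choose a basic open set that meets $K_\alpha$ and misses $K_{\alpha+1}$. Different ordinals receive different basic sets, so there are only countably many actions $p_\alpha$. Take the union of their supports over $\varepsilon=1,\frac12,\frac13,\dots$. This countable subset of $\mathcal I$ satisfies (e).

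**Proof of Corollary 8.** Let $D_1,D_2,\dots$ be the sets given for $\varepsilon$. In $H_{2\varepsilon}$, Player 1 runs a strategy that strongly approaches $D_1$, until a stage ends with the average payoff of that run in $D_1$. He then starts afresh with $D_2$, and so on. After the $i$th run, the position contains no $h$ that is at most $\varepsilon$ on $D_i$.

In discrete time, with finitely many sets, the position is therefore empty after a bounded number of rounds, and Theorem 5 applies. In continuous time, with countably many sets, the positions are nested compact sets with empty intersection. One of them is empty, so (c) holds, and with it (a). ■

**(e) ⇒ (a).** Consider the countably many mixed actions $p$ with rational probabilities on the set given by (e). Each set $R_1(p)$ is strongly approachable, by playing $p$ constantly. Since $|\varphi_p-\varphi_{p'}|\le\|p-p'\|_1$, statement (e) implies that for every $\varepsilon>0$, each $h\in\Lambda$ is at most $\varepsilon$ on one of these sets. Corollary 8 gives (a).

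This completes the proof of Theorem 7. ■

## 4. Discussion

### 4.1 Dead Zones and Uniformity

A dead zone in [17] is a fixed half-space in which Player 2 can trap the average payoff. Under Blackwell's condition, no fixed half-space at positive distance from $A$ can be such a trap. Theorems 5 and 7 show that the obstruction to approaching a convex set is nevertheless a half-space. Player 2 has to postpone its choice, as she does in Examples 9 and 10. She defeats Player 1 in discrete time exactly when, for some fixed margin $\varepsilon$, she can keep a candidate half-space alive for any prescribed number of rounds. She defeats him in continuous time exactly when she can do so forever.

Section 4.1 of [17] points to a gap between entering the target in finite time and entering it in bounded time. For the neighborhoods of a convex set in continuous time, there is no such gap. If Player 1 can visit each neighborhood once, at a time that may depend on the play, then (c) holds, and so he has the uniform guarantee (b).

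Condition (d) is modeled on the characterization of Asplund spaces by Namioka and Phelps [12]. The requirement that a relatively open set have small diameter is replaced by the requirement that it have a common safe action.

### 4.2 Scope and Open Questions

The results concern approachability of $A$, that is, strong approachability of all its neighborhoods. They do not decide whether $A$ itself is strongly approachable in the boundary cases studied in [17]. The strategies are not claimed to be computationally efficient.

The proofs use the convexity of $A$ through Eq. (1). They use expected payoffs in Step 2 of Proposition 16, where arbitrarily many strategies are averaged within one stage. That step has no evident analog when actions are drawn at random and the realized payoffs are averaged. We do not know which hindsight game, if any, characterizes approachability in that model.

Two quantitative questions remain. For fixed small $\varepsilon$, the largest possible value of $\log N(2\varepsilon)$ among games with $m(\varepsilon)\le m$ lies between constant multiples of $m$ and of $m\log m$, and its exact order is open. It is also open whether the quadratic dependence on $L(\varepsilon)$ in Theorem 6 can be made linear.

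## References

[1] Abernethy, J., Bartlett, P.L., and Hazan, E. (2011) "Blackwell Approachability and No-Regret Learning are Equivalent," *Proceedings of the 24th Conference on Learning Theory*, 27–46.

[2] Aumann, R.J. and Maschler, M. (1995) "Repeated Games with Incomplete Information," The MIT Press.

[3] Ben-David, S., Pál, D., and Shalev-Shwartz, S. (2009) "Agnostic Online Learning," *Proceedings of the 22nd Conference on Learning Theory*.

[4] Blackwell, D. (1956) "An Analog of the Minimax Theorem for Vector Payoffs," *Pacific Journal of Mathematics*, **6**, 1–8.

[5] Bousquet, O., Hanneke, S., Moran, S., van Handel, R., and Yehudayoff, A. (2021) "A Theory of Universal Learning," *Proceedings of the 53rd ACM Symposium on Theory of Computing*.

[6] Dagan, Y., Daskalakis, C., Fishelson, M., and Golowich, N. (2024) "From External to Swap Regret 2.0: An Efficient Reduction for Large Action Spaces," *Proceedings of the 56th ACM Symposium on Theory of Computing*.

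[7] Dann, C., Mansour, Y., Mohri, M., Schneider, J., and Sivan, B. (2024) "Rate-Preserving Reductions for Blackwell Approachability," arXiv:2406.07585.

[8] Hou, T.F. (1971) "Approachability in a Two-Person Game," *The Annals of Mathematical Statistics*, **42**, 735–744.

[9] Lancien, G. (1995) "On Uniformly Convex and Uniformly Kadec–Klee Renormings," *Serdica Mathematical Journal*, **21**, 1–18.

[10] Lehrer, E. (2002) "Approachability in Infinite Dimensional Spaces," *International Journal of Game Theory*, **31**.

[11] Littlestone, N. (1988) "Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm," *Machine Learning*, **2**, 285–318.

[12] Namioka, I. and Phelps, R.R. (1975) "Banach Spaces Which Are Asplund Spaces," *Duke Mathematical Journal*, **42**, 735–750.

[13] Papadimitriou, C.H. and Roughgarden, T. (2008) "Computing Correlated Equilibria in Multi-Player Games," *Journal of the ACM*, **55**, Article 14.

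[14] Peng, B. and Rubinstein, A. (2024) "Fast Swap Regret Minimization and Applications to Approximate Correlated Equilibria," *Proceedings of the 56th ACM Symposium on Theory of Computing*.

[15] Raja, M. (2008) "Finitely Dentable Functions, Operators and Sets," *Journal of Convex Analysis*, **15**, 219–233.

[16] Rakhlin, A., Sridharan, K., and Tewari, A. (2011) "Online Learning: Beyond Regret," *Proceedings of the 24th Conference on Learning Theory*; arXiv:1011.3168.

[17] Shani, B. and Solan, E. (2014) "Strong Approachability," *Journal of Dynamics and Games*, **1**, 507–535.

[18] Shimkin, N. (2016) "An Online Convex Optimization Approach to Blackwell's Approachability," *Journal of Machine Learning Research*, **17**; arXiv:1503.00255.

[19] Spinat, X. (2002) "A Necessary and Sufficient Condition for Approachability," *Mathematics of Operations Research*, **27**, 31–44.
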